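# Bayes minimax estimators of a location vector under a density-free differential inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ have a density $f(\|x-\theta\|^2)$ on $\mathbb R^p$, $p\ge3$, with finite second moment, and let $\theta$ be estimated under quadratic loss. Fourdrinier, Mezoued and Strawderman [5] derived minimaxity of generalized Bayes estimators from the inequality $\kappa\|\nabla\pi\|^2/\pi+\Delta\pi\le0$, for spherical priors $\pi$ and certain densities in the Berger class. Their constant $\kappa$ depends on $f$ and is unbounded over these densities. We prove that $\kappa$ can be chosen to depend on $p$ alone, with no further assumption on $f$ and no symmetry of $\pi$. Thus one fixed power of an arbitrary positive superharmonic function gives a Bayes minimax estimator under every such $f$. For large $p$, the smallest possible constant is $(4/3)^{p/2}$ up to factors polynomial in $p$. The lower bound already holds for spherical priors and unimodal densities in the Berger class.

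**AMS subject classifications:** Primary 62C10, 62C20; secondary 31B05.
**Keywords and phrases:** Bayes estimators, minimax estimators, spherically symmetric distributions, superharmonic priors, multiple shrinkage.

## 1. Introduction

Suppose that $X\in\mathbb R^p$, $p\ge 3$, has density $f(\|x-\theta\|^2)$, where $f$ is known and

$$\sigma^2=E_\theta\|X-\theta\|^2/p<\infty. \tag{1.1}$$

Under the loss $\|\delta-\theta\|^2$, the estimator $X$ is minimax with constant risk. We are concerned with priors $\pi$ whose generalized Bayes estimator $\delta_\pi$ is also minimax.

In the normal case, Stein [13] showed that superharmonicity of $\pi$ suffices. No symmetry of $\pi$ is needed, which allows shrinkage toward several targets (George [8]; see Bhagwat, Strawderman and George [3] for proper priors). For other densities, the published results known to us concern spherical priors and restrict $f$, often through

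$$F(t)=\frac12\int_t^\infty f(u)\,du .$$

The Berger class [2] is defined by $c=\inf F/f>0$. Maruyama and Takemura [10] treated the harmonic prior under conditions on $f$. Fourdrinier and Strawderman [7] treated spherical superharmonic priors for a subclass with $F/f$ nondecreasing. Fourdrinier, Mezoued and Strawderman [6] studied the priors $\|\theta\|^{-2k}$, for which they could drop Berger's condition when $F/f$ is nonincreasing. Results valid for all spherical densities are available in the different model with a residual vector; see Maruyama and Strawderman [9].

The closest work is [5]. For spherical $\pi$ and unimodal $f$ in the Berger class with $F/f$ monotone, minimaxity is obtained there, under regularity conditions, from

$$\kappa\,\frac{\|\nabla\pi\|^2}{\pi}+\Delta\pi\le0 . \tag{1.2}$$

In the nondecreasing case a superharmonic majorant of $\|\nabla\pi\|^2/\pi$ is also required. In both cases their constant is at least $(\sigma^2/c)^2/2$, which can be arbitrarily large in a fixed dimension. We ask whether the constant has to depend on $f$ at all.

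Inequality (1.2) says that $\pi^{\kappa+1}$ is superharmonic. For $\kappa\ge0$, let $\mathcal P_\kappa$ be the class of all $\pi:\mathbb R^p\to(0,\infty]$, smooth or not, with this property ($\pi\equiv\infty$ is excluded). These classes decrease with $\kappa$. Let $\kappa_p$ be the infimum of those $\kappa$ for which $\delta_\pi$ is minimax for every $\pi\in\mathcal P_\kappa$ and every $f$ satisfying (1.1). We prove that there are absolute constants $C,c_0>0$ such that

$$c_0\,p^{-1}(4/3)^{p/2}\le\kappa_p\le p^C(4/3)^{p/2}, \tag{1.3}$$

where the upper bound holds for all $p\ge3$ and the lower bound for all large $p$. The rate comes from the fraction of a ball covered by an equal ball centered on its boundary, which is $(3/4)^{p/2}$ up to polynomial factors.

In [5], symmetry of the prior gives a sign to one term of the risk, which is then discarded. Here that term is kept. It cancels the interaction between distant values of $\|X-\theta\|$ in another term, and this cancellation makes the bound uniform in $f$.

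Section 2 sets out the risk and some properties of $\mathcal P_\kappa$. Sections 3 and 4 prove the two bounds in (1.3). Section 5 gives an explicit constant for the Berger class, together with examples. Section 6 contains concluding remarks, and the Appendix proves two lemmas.

## 2. Model and generalized Bayes estimators

Put $Z=X-\theta$ and $R=\|Z\|$, and let $U$ be uniform on the unit sphere. Write $S_a\phi(x)$ and $B_a\phi(x)$ for the means of $\phi$ over the sphere and the ball of center $x$ and radius $a$. As in Brandwein and Strawderman [4], we use the divergence theorem in the form

$$E[aU\cdot v(x+aU)]=\frac{a^2}{p}B_a(\operatorname{div}v)(x). \tag{2.1}$$

In particular, $\partial_aS_a\phi=(a/p)B_a\Delta\phi$. For $\phi\ge0$ we also have

$$S_a\phi\le B_a(\phi+a\|\nabla\phi\|),\qquad B_a\phi\le3B_{a'}\phi\quad\text{if }a\le a'\le(1+1/p)a. \tag{2.2}$$

The Poincaré inequality [12] bounds the variance of $\phi$ on a ball of radius $a$ by $a^2B_a\|\nabla\phi\|^2$. For the classical facts on superharmonic functions, see [1].

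Convolutions with $f(\|\cdot\|^2)$ and $F(\|\cdot\|^2)$ are given by $f*\phi=E[S_R\phi]$ and $F*\phi=E[(R^2/p)B_R\phi]$. With

$$m=f*\pi,\qquad M=F*\pi,\qquad N(x)=E[Z\pi(x+Z)]=\nabla M(x),$$

the Bayes estimator is $\delta_\pi(X)=X+g(X)$, where $g=N/m$. For superharmonic $\pi$, it is defined wherever $\pi$ is finite, hence almost everywhere. Since $S_a\pi$ is nonincreasing in $a$, the covariance inequality gives $\|g\|\le E[R]$. The risk difference between $\delta_\pi$ and $X$ is

$$D(\theta)=E\big[\|g(\theta+Z)\|^2+2Z\cdot g(\theta+Z)\big].$$

Call $\pi$ *regular* if it is smooth and bounded away from zero, and it and all its derivatives are bounded. For such a prior set

$$\mu=-\Delta\pi,\qquad \varepsilon=F*\mu=-\operatorname{div}N,\qquad w=m^{-2},\qquad G=F*(\varepsilon/m).$$

Then (2.1) gives

$$D=f*(w\|N\|^2)-2F*(w\,N\cdot\nabla m)-2G. \tag{2.3}$$

**Lemma 2.1.** *Let $\kappa>0$, $q=\kappa+1$, and let $u\in\mathcal P_\kappa$ be regular.*

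*(i) $B_au\le(1+1/\kappa)S_au$ and $-(a^2/p)B_a\Delta u\le(p/\kappa)S_au$.*

*(ii) If $\kappa\ge p^2$ and $\|y-x\|\le4a$, then $S_au^q(x)\le B_au^q(x)\le(2u(y))^q$.*

*Proof.* The Kelvin transform $\|z\|^{2-p}u^q(x+z/\|z\|^2)$ is positive and superharmonic off the origin, so it extends superharmonically to $\mathbb R^p$. Its $q$th root is also superharmonic, and has mean $a^{(p-2)/q}S_au(x)$ on the sphere of radius $1/a$. This quantity is therefore nondecreasing in $a$. Integration and differentiation give (i). For (ii), note that $u^q(y)\ge B_{5a}u^q(y)\ge5^{-p}B_au^q(x)$ and $5^{p/q}\le2$. □

Let $\pi\in\mathcal P_\kappa$ be regular. Part (i) and the covariance inequality give $M\le(1+1/\kappa)\sigma^2m$. The Cauchy–Schwarz inequality and (1.2) give $\|N\|^2\le M\varepsilon/\kappa$ and a similar bound for $\nabla m$. Hence

$$\|g\|^2\le\Big(1+\frac1\kappa\Big)\frac{\sigma^2\varepsilon}{\kappa m},\qquad \|\nabla m\|^2\le\frac{m\,(f*\mu)}{\kappa}. \tag{2.4}$$

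In particular, $m\in\mathcal P_\kappa$.

From now on,
$$\lambda=(3/4)^{p/2},$$
and $A\lesssim B$ means $A\le p^CB$ for an absolute constant $C$. The next two lemmas are proved in the Appendix. Matrix norms are operator norms.

**Lemma 2.2.** *Let $\kappa\ge p^2$ and let $\pi\in\mathcal P_\kappa$ be regular. For $a>0$, the field $v=(a^2/p)B_a\nabla\pi$ satisfies*

$$\frac{\|v\|}{a}+\|\nabla v\|+a\|\nabla S_a\pi\|\lesssim\Big(\frac{S_a\pi\cdot(a^2/p)B_a\mu}{\kappa}\Big)^{1/2}.$$

**Lemma 2.3.** *Let $\kappa\ge p^2$, let $u\in\mathcal P_\kappa$ be regular, and let $\chi$ be the indicator of a ball of radius $b$. If $0<a\le a'\le(1+1/p)b$, then everywhere*

$$B_a(\chi/u)\lesssim\lambda^{-1}B_{a'}(\chi/u).$$

**Remark 2.1 (approximation).** For $\pi\in\mathcal P_\kappa$, define $\pi_n^q=1/n+\varphi_n*\min(\pi^q,n)$, where $\varphi_n$ is a radial mollifier supported in the ball of radius $1/n$. Then $\pi_n\in\mathcal P_\kappa$ is regular, $\pi_n\le\pi+1$, and $\pi_n\to\pi$ pointwise. We may simultaneously condition $Z$ on $1/n<R\le n$.

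Since $E[(1+R)\pi(x+Z)]\le(1+ER)\pi(x)$, dominated convergence gives $g_n\to g$ almost everywhere. The $g_n$ are uniformly bounded, so $D_n(\theta)\to D(\theta)$ for every $\theta$.

## 3. A minimaxity result for arbitrary sampling densities

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $p\ge3$ and $\kappa\ge p^C(4/3)^{p/2}$. For every $f$ satisfying (1.1), every $\pi\in\mathcal P_\kappa$ and every $\theta$,*

$$D(\theta)\le-\frac{\kappa}{2\sigma^2}\int_{\mathbb R^p}F(\|x-\theta\|^2)\,\|\delta_\pi(x)-x\|^2\,dx. \tag{3.1}$$

*Hence $\delta_\pi$ is minimax. It dominates $X$ unless $\pi$ is constant.*

*Proof.* If $\pi$ is not constant, Liouville's theorem shows that $-\Delta\pi$ is a nonzero measure. Then $\operatorname{div}N\ne0$, so the right side of (3.1) is negative for some $\theta$. Thus only (3.1) needs proof.

By Remark 2.1 and Fatou's lemma, we may assume that $\pi$ is regular and that $R$ is bounded and bounded away from zero. By translation, take $\theta=0$, and write $D,G$ for $D(0),G(0)$. By (2.4), it suffices to show that $D\le-G$. We assume throughout that $\kappa\lambda\ge p^2$, and put

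$$Y=G/(\kappa\lambda).$$

**Step 1. Decomposition of the radius.** Let $r_0>0$ be the left endpoint of the support of $R$. Put $r_j=r_0(1+1/p)^j$ and $I_j=(r_{j-1},r_j]$, and choose $J$ with $R\le r_J$. Unless restricted, indices run over $1,\dots,J$. No constant below depends on $J$. Set

$$\nu_j=P(R\in I_j),\qquad P_j=\nu_1+\dots+\nu_j>0,\qquad P_0=0.$$

Let $E_j$ denote expectation given $R\in I_j$, with $R=r_j$ if $\nu_j=0$. Define

$$t_j=E_j[R^2/p],\qquad [\phi]_j=E_j[S_R\phi(0)],\qquad \langle\phi\rangle_j=t_j^{-1}E_j[(R^2/p)B_R\phi(0)].$$

Both brackets are averages over probability measures carried by $\{\|x\|\le r_j\}$, and $r_j^2\lesssim t_j\le r_j^2$. Define also

$$m_j=E_j[S_R\pi],\qquad N_j=E_j[(R^2/p)B_R\nabla\pi],\qquad \varepsilon_j=E_j[(R^2/p)B_R\mu],$$

$$s_j=(m_j\varepsilon_j/\kappa)^{1/2},\qquad \gamma_{ij}=\langle\varepsilon_j/m\rangle_i .$$

The functions $m,N,\varepsilon$ are the $\nu$-weighted sums of $m_j,N_j,\varepsilon_j$, and $G=\sum_{i,j}\nu_i\nu_jt_i\gamma_{ij}$. Lemma 2.2 and Cauchy–Schwarz give

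$$\|N_j\|/r_j+\|\nabla N_j\|+r_j\|\nabla m_j\|\lesssim s_j,\qquad \sum_j\nu_js_j\le(m\varepsilon/\kappa)^{1/2}. \tag{3.2}$$

For $j\le J+1$ let $b_j^2=S_{r_j}m^2(0)$ and $W_j=b_j^{-2}$. Since $m^2$ is superharmonic, $d_j=W_{j+1}-W_j\ge0$. Since $m_j$ is nonincreasing in $j$, we have $P_jm_j\le m$.

Lemma 2.1(ii), applied to $\pi$, gives $m_j(x)\le2m_j(y)$ for $\|x\|,\|y\|\le r_j$. Choose $y$ to minimize $m$ on the sphere of radius $r_j$. Using also Lemma 2.1(i) for $\pi$ and (ii) for $m$, we obtain

$$m\ge b_j/2,\qquad \varepsilon_j\le m_j\le2b_j/P_j\qquad\text{on }\{\|x\|\le r_j\}. \tag{3.3}$$

Finally, Lemma 2.3 yields

$$\frac{\gamma_{il}}{r_l^2}\lesssim\frac{\gamma_{ik}}{\lambda r_k^2}\quad(l\le k\le i),\qquad B_a\varepsilon_k(0)\lesssim\frac{\langle\varepsilon_k\rangle_k}{\lambda}\quad(a\le r_{k-1}). \tag{3.4}$$

For the first bound, observe that $B_b\{(B_a\mu)/m\}(0)$ is a constant depending only on $b$ and $p$ times $\int\mu\,B_a(\chi/m)$, where $\chi$ is the indicator of $\{\|x\|<b\}$. For the second, apply the lemma with $u=1$ to the ball of radius $b\in I_k$ about each point $y$, and integrate against $\mu(y)\,dy$.

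**Step 2. Two square sums.** By (3.2), $w\|\nabla m\|^2\lesssim\kappa^{-1}\sum_l\nu_l\varepsilon_l/(r_l^2m)$. Using (3.4) for $l\le i$, we get

$$r_i^2\langle w\|\nabla m\|^2\rangle_i\lesssim\frac{P_i\gamma_{ii}}{\kappa\lambda}+\frac1\kappa\sum_{l>i}\nu_l\gamma_{il}.$$

Since $\nu_i\le P_i$, it follows that

$$\mathcal A:=\sum_i\frac{\nu_i^2r_i^4}{P_i}\langle w\|\nabla m\|^2\rangle_i\lesssim Y. \tag{3.5}$$

Next put

$$z_k=\nu_kr_k\sup_{0<a\le r_{k-1}}\{B_as_k^2(0)\}^{1/2},\qquad y_k^2=P_kW_kz_k^2 .$$

By (3.3) and (3.4),

$$y_k^2\lesssim\frac{\nu_k^2r_k^2}{\kappa\lambda}\,\frac{\langle\varepsilon_k\rangle_k}{b_k}\le\frac{\nu_k^2r_k^2}{\kappa\lambda}\Big(4\gamma_{kk}+\frac2{P_k}\langle 1_{\{m>4b_k\}}\rangle_k\Big).$$

For $a\in I_k$, Jensen's inequality and Lemma 2.1(ii) give $B_a\log m(0)\le\log(2b_k)$. The Chebyshev and Poincaré inequalities for $\log m$ then give $\langle1_{\{m>4b_k\}}\rangle_k\lesssim r_k^2\langle w\|\nabla m\|^2\rangle_k$. Therefore

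$$\sum_ky_k^2\lesssim Y+\mathcal A/(\kappa\lambda)\lesssim Y. \tag{3.6}$$

**Step 3. The local terms.** For each $i$, write $N=T_i+Q_i$ with $Q_i=L_i+O_i$, where

$$T_i=\sum_{k>i}\nu_kN_k(0),\qquad L_i=\sum_{k\le i}\nu_kN_k,\qquad O_i=\sum_{k>i}\nu_k\{N_k-N_k(0)\}.$$

Note that $T_i$ is a constant vector and $T_J=0$. We claim that

$$\sum_i\nu_i[w\|Q_i\|^2]_i+\sum_i\nu_it_i\langle w\|Q_i\|\,\|\nabla m\|\rangle_i\lesssim Y. \tag{3.7}$$

Consider $O_i$ first. For continuous $\phi\ge0$, the identity $S_s\phi=B_s\phi+(s/p)\partial_sB_s\phi$ gives $\int_0^aS_s\phi\,ds\le a\sup_{s\le a}B_s\phi$. Integrating $\nabla N_k$ along rays, we deduce

$$S_a\|N_k-N_k(0)\|^2(0)\le a^2\sup_{s\le a}B_s\|\nabla N_k\|^2(0).$$

Together with (3.2), this shows that $\nu_k\|N_k(0)\|\lesssim z_k$ and that, for $i<k$,

$$\nu_k[\|N_k-N_k(0)\|^2]_i^{1/2}+\nu_k\langle\|N_k-N_k(0)\|^2\rangle_i^{1/2}\lesssim(r_i/r_k)z_k . \tag{3.8}$$

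The matrix $(r_i/r_k)1_{\{i<k\}}$ has row and column sums at most $p$, so its norm on $\ell^2$ is at most $p$. Also $w\le4W_i$ on the ball of radius $r_i$, and $P_iW_i$ is nondecreasing. Hence

$$\sum_iP_i\big([w\|O_i\|^2]_i+\langle w\|O_i\|^2\rangle_i\big)\lesssim\sum_i\Big(\sum_{k>i}\frac{r_i}{r_k}y_k\Big)^2\lesssim Y.$$

This bounds the contribution of $O_i$ to the first sum in (3.7). By Cauchy–Schwarz and (3.5), it also bounds its contribution to the second.

For $L_i$, (3.2) gives

$$\|L_i\|\,\|\nabla m\|\lesssim\sum_{k\le i}\sum_l\nu_k\nu_l(r_k/r_l)s_ks_l .$$

The terms with $l>k$ sum to at most $m\varepsilon/\kappa$. For the others, $m_k\le m/P_k$, Cauchy–Schwarz and (3.4) give

$$\Big\langle w\,r_ks_k\sum_{l\le k}\frac{\nu_ls_l}{r_l}\Big\rangle_i\le\frac{\gamma_{ik}^{1/2}}{\kappa}\Big(\frac{r_k^2}{P_k}\sum_{l\le k}\frac{\nu_l\gamma_{il}}{r_l^2}\Big)^{1/2}\lesssim\frac{\gamma_{ik}}{\kappa\lambda}.$$

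Thus

$$\sum_i\nu_ir_i^2\langle w\|L_i\|\,\|\nabla m\|\rangle_i\lesssim Y. \tag{3.9}$$

Now apply the first inequality of (2.2) to $w\|L_i\|^2$. We have $\|L_i\|\le r_im$ by the definition of $N_k$, and $\|L_i\|/r_i+\|\nabla L_i\|\lesssim(m\varepsilon/\kappa)^{1/2}$ by (3.2). Therefore

$$[w\|L_i\|^2]_i\lesssim r_i^2\Big\langle\frac{\varepsilon}{\kappa m}+w\|L_i\|\,\|\nabla m\|\Big\rangle_i .$$

With (3.9), this completes the proof of (3.7).

**Step 4. Replacing $w$ by the constants $W_i$.** Put $\Psi_i=m^2(w-W_i)^2$. We first show that

$$S_a\Psi_i(0)+B_a\Psi_i(0)\lesssim d_i/\kappa\qquad(a\in I_i). \tag{3.10}$$

Let $\bar m=B_{r_i}m(0)$ and $\mathcal E=r_i^2B_{r_i}\|\nabla m\|^2(0)$. By the Poincaré inequality and (2.2), the means of $(m-\bar m)^2$ over spheres and balls about $0$ with radius in $I_i$ are $\lesssim\mathcal E$. The same holds for $(m-b_i)^2$, because $(b_i-\bar m)^2\le S_{r_i}(m-\bar m)^2(0)$. By (3.3), $\Psi_i\le9(m-b_i)^2/b_i^4$ on the ball of radius $r_i$.

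On the other hand, $-\Delta m^2\ge2(\kappa-1)\|\nabla m\|^2$, so

$$b_i^4d_i\ge b_i^2-b_{i+1}^2=\int_{r_i}^{r_{i+1}}\frac sp\,B_s(-\Delta m^2)(0)\,ds\gtrsim\kappa\,\mathcal E .$$

This proves (3.10).

Since $w$ is subharmonic and $S_{r_i}(b_i^2-m^2)(0)=0$, we also have

$$[w]_i-W_i\le S_{r_i}(w-W_i)(0)=S_{r_i}\Psi_i(0)\lesssim d_i/\kappa. \tag{3.11}$$

Set $H_i=P_id_i\|T_i\|^2$ and $H=\sum_iH_i$. Substitute $N=T_i+Q_i$ in the $i$th block of (2.3). The terms without $T_i$ are bounded by (3.7). In the others, replace $w$ by $W_i$. By (3.11), the term containing $\|T_i\|^2$ costs $\lesssim H/\kappa$. The two terms linear in $T_i$ cost at most

$$2\sum_i\nu_i\|T_i\|\Big([\Psi_i]_i^{1/2}[w\|Q_i\|^2]_i^{1/2}+t_i\langle\Psi_i\rangle_i^{1/2}\langle w\|\nabla m\|^2\rangle_i^{1/2}\Big)\lesssim\sqrt{HY},$$

by (3.10), (3.7) and (3.5). We have shown that

$$D+2G-\mathcal M\lesssim H/\kappa+\sqrt{HY}+Y, \tag{3.12}$$

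where

$$\mathcal M=\sum_i\nu_iW_i\Big\{\|T_i\|^2+2T_i\cdot\big([Q_i]_i-t_i\langle\nabla m\rangle_i\big)\Big\}.$$

**Step 5. The cancellation.** Spherical and ball averages commute, so

$$[N_j]_i=t_j\langle\nabla m_i\rangle_j. \tag{3.13}$$

Put $K_{ij}=[N_j]_i-1_{\{j>i\}}N_j(0)$. Then

$$[Q_i]_i=\sum_j\nu_jK_{ij},\qquad t_i\langle\nabla m\rangle_i=\sum_j\nu_jK_{ji}+P_{i-1}N_i(0).$$

Hence $\mathcal M=\mathcal M_1+\mathcal M_2$, with

$$\mathcal M_1=\sum_iW_i\big\{\nu_i\|T_i\|^2-2P_{i-1}\nu_iN_i(0)\cdot T_i\big\},$$

$$\mathcal M_2=2\sum_{i<k}\nu_i\nu_k(K_{ik}-K_{ki})\cdot(W_iT_i-W_kT_k).$$

Since $T_{i-1}=T_i+\nu_iN_i(0)$, the expression in braces in $\mathcal M_1$ equals

$$P_i\|T_i\|^2-P_{i-1}\|T_{i-1}\|^2+P_{i-1}\nu_i^2\|N_i(0)\|^2 .$$

Summation by parts, with $P_0=0$ and $T_J=0$, gives

$$\mathcal M_1+H=\sum_iP_{i-1}W_i\nu_i^2\|N_i(0)\|^2\lesssim\sum_iy_i^2\lesssim Y. \tag{3.14}$$

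For $i<k$, (3.8) gives $\nu_k\|K_{ik}\|\lesssim(r_i/r_k)z_k$. By (3.13) and (3.2),

$$\nu_k\|K_{ki}\|=\nu_kt_i\|\langle\nabla m_k\rangle_i\|\lesssim(r_i/r_k)^2z_k .$$

Moreover,

$$W_kT_k-W_iT_i=\sum_{j=i}^{k-1}\big\{d_jT_j-W_{j+1}\nu_{j+1}N_{j+1}(0)\big\}.$$

For $i\le j<k$, we have $\nu_i\le\sqrt{P_jP_k}$ and $d_j\le W_{j+1}\le W_k$. Consequently

$$\nu_iz_kd_j\|T_j\|\le y_k\sqrt{H_j},\qquad \nu_iz_kW_{j+1}z_{j+1}\le y_ky_{j+1}.$$

Summing first over $i\le j$, and then using the $\ell^2$ bound of Step 3 and (3.6), we find

$$|\mathcal M_2|\lesssim\sum_{j<k}\frac{r_j}{r_k}\,y_k\big(\sqrt{H_j}+y_{j+1}\big)\lesssim\sqrt{HY}+Y. \tag{3.15}$$

By (3.12), (3.14) and (3.15), there is an absolute constant $C_1\ge1$ such that

$$D+2G\le-H+p^{C_1}\big(H/\kappa+\sqrt{HY}+Y\big).$$

Suppose that $\kappa\lambda\ge p^{2C_1}$. Then $p^{C_1}/\kappa\le1/2$ and $p^{C_1}\sqrt{HY}\le H/2+p^{2C_1}Y/2$. The right side is therefore at most $p^{2C_1}Y\le G$. This proves the theorem with $C=2C_1$. □

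## 4. The size of the constant

The exponential factor in Theorem 3.1 cannot be reduced.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $p$ and $\kappa=c_0p^{-1}(4/3)^{p/2}$, the prior*

$$\pi(\theta)=\kappa+\frac1{1+\|\theta\|^{p-2}}$$

*belongs to $\mathcal P_\kappa$, while $\delta_\pi$ is not minimax for some smooth unimodal density in the Berger class satisfying (1.1).*

*Proof.* We may assume that $p\ge4$ and $\kappa\ge1$. With $r=\|\theta\|$ and $u=(1+r^{p-2})^{-1}$, differentiation gives

$$\mu=-\Delta u=\frac{2(p-2)^2r^{p-4}}{(1+r^{p-2})^3}\le2p^2\min(1,r^{2-2p}),\qquad \|\nabla u\|^2\le\mu/2 .$$

Thus $\pi\in\mathcal P_\kappa$, $\kappa\le\pi\le2\kappa$ and $\|\nabla u\|\le p$.

Let $V$ be uniform on the unit ball, $\xi$ Bernoulli with parameter $\eta$, and $Z'$ standard normal, all independent. Take $Z=\xi V+\tau Z'$. For $\tau>0$ its density is smooth and radially decreasing. If $F_V$ is the kernel $F$ associated with $V$, and $\phi_\tau$ is the density of $\tau Z'$, then

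$$F=\tau^2f+\eta F_V*\phi_\tau\ge\tau^2f .$$

So the density is in the Berger class.

Since $\pi$ is bounded, Lipschitz and bounded below, $D(\theta)$ is continuous at $\tau=0$. Put $N_V(x)=E[Vu(x+V)]$. At $\tau=0$ we have $N=\eta N_V$ and $m=\pi+O(\eta)$. Hence, as $\eta\to0$,

$$\eta^{-2}D(\theta)\to D_0=\frac{\|N_V(\theta)\|^2}{\pi(\theta)^2}-2F_V*\Big(\frac{F_V*\mu}{\pi}+\frac{N_V\cdot\nabla u}{\pi^2}\Big)(\theta).$$

It suffices to find $\theta$ with $D_0>0$. Let $G_0=F_V*F_V*\mu(\theta)$. The kernel $F_V$ has mass $1/(p+2)$, so $\|N_V\|^2\le(F_V*\mu)/p$. Cauchy–Schwarz now gives

$$\kappa^2D_0\ge\tfrac14\|N_V(\theta)\|^2-2\kappa G_0-2\sqrt{G_0}. \tag{4.1}$$

To bound $G_0$, let $A_1,A_2$ have density $(p+2)F_V$, which is proportional to $(1-\|z\|^2)_+$. Let $\zeta$ satisfy $P(\zeta>r)=r^{2-2p}$ for $r\ge1$, with all three variables independent. Then

$$G_0\le2P(\|\theta+A_1+A_2\|<\zeta).$$

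Condition on $A_1$, $\|A_2\|$ and $\zeta$, and put $y=\zeta^2/(\|\theta+A_1\|\,\|A_2\|)$. The event requires the cosine of the angle between $-A_2$ and $\theta+A_1$ to exceed $1-y/2$. We have $y(1-y/4)\le\frac34y^{2/3}$. By the cap bound (A.1), the conditional probability is therefore at most $(3/4)^{(p-1)/2}y^k$, where $k=(p-1)/3$. For $y>2$ this bound exceeds one and is trivial.

Now $E\zeta^{2k}=3/2$. Since $\|z\|^{-k}$ is superharmonic,

$$E\|\theta+A_1\|^{-k}\le E\|A_2\|^{-k}=\frac{p(p+2)}{(p-k)(p+2-k)}\le\frac94 .$$

It follows that $G_0\le18\lambda$ for every $\theta$.

Take $\theta=(p^{-1/2},0,\dots,0)$, and regard $u$ as a function of the radius. By symmetry, the first coordinate of $-N_V(\theta)$ is

$$E\big[V_1^+\{u(r_-)-u(r_+)\}\big],\qquad r_\pm^2=\|V\|^2+1/p\pm2V_1/\sqrt p .$$

The integrand is nonnegative. The event $\{\|V\|\ge1-1/p,\ 1\le\sqrt pV_1\le2\}$ has a positive limiting probability. On it, for large $p$, we have $r_\pm=1+O(1/p)$ and $r_+-r_-\ge1/p$, and $|u'|$ is at least a constant multiple of $p$ on $[r_-,r_+]$. Thus $\|N_V(\theta)\|^2\ge c_1/p$ for an absolute constant $c_1>0$.

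With $c_0=c_1/300$, the right side of (4.1) is at least $c_1/(8p)-2\sqrt{18\lambda}$, which is positive for large $p$. □

Theorems 3.1 and 4.1 prove (1.3). In terms of powers of superharmonic functions, they give the following.

**Corollary 4.1.** *For $p\ge3$, let $\beta_p$ be the supremum of the $\beta\in(0,1]$ such that the prior $h^\beta$ gives a minimax estimator for every positive superharmonic $h$ and every $f$ satisfying (1.1). Then $\beta_p>0$, every $\beta\in(0,\beta_p)$ has this property, and*

$$\lim_{p\to\infty}\beta_p^{1/p}=\frac{\sqrt3}{2}.$$

## 5. Illustrations

### 5.1. Sampling densities in the Berger class

When $\sigma^2/c$ is moderate, a much smaller constant is available.

**Proposition 5.1.** *Assume (1.1) and $F\ge cf$ with $c>0$, and put $\rho=\sigma^2/c$. If $\kappa\ge1+\sqrt\rho+\rho/2$, then $\delta_\pi$ is minimax for every $\pi\in\mathcal P_\kappa$.*

*Proof.* Approximating only the prior in Remark 2.1, we may assume that $\pi$ is regular. Put $b=(1+1/\kappa)\rho$. Since $f*\mu\le\varepsilon/c$, (2.3) and (2.4) give

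$$D\le\Big(\frac{b+2\sqrt b}{\kappa}-2\Big)G .$$

Finally, $b/2+\sqrt b\le\rho/2+\sqrt\rho+(\rho+\sqrt\rho)/(2\kappa)\le\kappa$. □

This constant is linear in $\rho$, whereas those of [5] are at least $\rho^2/2$. Unimodality, monotonicity of $F/f$, symmetry of $\pi$ and the superharmonic majorant are not needed.

**Example 1.** For the Student density with $n>2$ degrees of freedom, $F(t)/f(t)=(n+t)/(p+n-2)$, so $\rho=1+p/(n-2)$. The constant in [5] is finite only for $n>4$.

### 5.2. Prior densities

In the following examples, take $0<\beta<\beta_p$. The estimators are then minimax for every $f$ satisfying (1.1). For a given density in the Berger class, any $0<\beta\le(2+\sqrt\rho+\rho/2)^{-1}$ may be used instead.

**Example 2 (multiple shrinkage).** Let $A_1,\dots,A_n$ be affine subspaces of codimensions $k_j\ge3$, and let $\omega_j>0$. The prior

$$\pi(\theta)=\sum_j\omega_j\operatorname{dist}(\theta,A_j)^{-\beta(k_j-2)}$$

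belongs to $\mathcal P_{1/\beta-1}$. Indeed, each $h_j=\operatorname{dist}(\cdot,A_j)^{2-k_j}$ is superharmonic, and $(\sum_j\omega_jh_j^\beta)^{1/\beta}$ is concave and nondecreasing in $(h_j)$. This gives non-normal counterparts of the estimators of George [8]. The exponent $\beta$ does not depend on the number or position of the targets.

**Example 3 (shrinkage toward low rank).** Let $\theta$ be an $n\times k$ matrix, with $p=nk$ and $n\ge k+2$. Matsuda and Komaki [11] proved that $\det(\theta^\top\theta)^{-(n-k-1)/2}$ is superharmonic. Its $\beta$th power therefore gives a Bayes minimax estimator.

## 6. Concluding remarks

Inequality (1.2) guarantees minimaxity with a constant depending only on the dimension. Spherical symmetry and a finite second moment are the only requirements on the sampling density. Theorem 4.1 shows that restricting attention to spherical priors and unimodal densities in the Berger class does not change the exponential rate of the best uniform constant. The estimator itself still depends on $f$.

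We have not evaluated the constant $C$, and the polynomial factor in (1.3) remains undetermined. The exponent $\beta_p$ is a worst case over all superharmonic functions, and particular priors may allow larger powers. All the priors considered are improper, and no claim is made about admissibility.

## Appendix A: Proofs of two lemmas

*Proof of Lemma 2.2.* By scaling and translation, take $a=1$ and work at the origin. Write $B$ for the mean over the unit ball in the variable $z$. Tangential integration by parts on the sphere gives

$$E[\partial_1\phi(U)]=E\big[U_1\{U\cdot\nabla\phi(U)+(p-1)\phi(U)\}\big].$$

Apply this to $\phi=\pi$ and to $\phi=z_1\pi$, and then use (2.1). Since $v(x)=E[U\pi(x+U)]$, we obtain

$$\partial_1S_1\pi=B(\partial_1\pi-z_1\mu/p),\qquad \partial_1v_1=\frac1pB\big\{(p+2)z_1\partial_1\pi-z\cdot\nabla\pi-z_1^2\mu\big\}.$$

The first axis is arbitrary, and $\nabla v$ is symmetric. Hence the left side of the lemma is at most a constant times $B\|\nabla\pi\|+B\mu/p$. By (1.2) and Lemma 2.1(i),

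$$(B\|\nabla\pi\|)^2\le\frac{2S_1\pi\,B\mu}{\kappa},\qquad \Big(\frac{B\mu}p\Big)^2\le\frac{S_1\pi\,B\mu}{\kappa}.$$

The lemma follows. □

*Proof of Lemma 2.3.* The density of $U_1$ is proportional to $(1-s^2)^{(p-3)/2}$, which gives the standard cap bounds

$$\frac1{2p}(1-s^2)^{(p-1)/2}\le P(U_1>s)\le(1-s^2)^{(p-1)/2}\qquad(0\le s\le1). \tag{A.1}$$

By (2.2) and scaling, it suffices to treat $a'\le b=1$.

First let $u=1$. We prove the inequality for spherical means; the one for balls follows by integrating over the radii $(sa,sa')$, $0<s<1$. Let $d$ be the distance from $x$ to the center of the ball. The case $d=0$ is trivial. Otherwise

$$S_a\chi(x)=P(U_1>\omega(a)),\qquad \omega(a)=\frac{a^2+d^2-1}{2ad}.$$

There are three cases.

- If $d\le1$, then $\omega(a')\le1/2$, so $S_{a'}\chi(x)\gtrsim\lambda$.
- If $d>1$ and $a'^2\le d^2-1$, then $\omega(a')\le\omega(a)$, so $S_a\chi(x)\le S_{a'}\chi(x)$.
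- Otherwise $1<d^2<2$, $\omega(a)\ge\sqrt{d^2-1}/d$ and $\omega(a')\le d/2$. By (A.1), $S_a\chi(x)\le d^{1-p}$ and $S_{a'}\chi(x)\gtrsim(1-d^2/4)^{(p-1)/2}$. The claim follows from $d^2(1-d^2/4)\ge3/4$.

Now let $u$ be general. By (2.2), we may assume that $a'\ge(1+1/p)a$, and we may also assume that $B_a\chi(x)>0$. Let $\Omega$ be the intersection of $\{\chi=1\}$ with the ball of center $x$ and radius $a'$. It contains a ball of diameter $a'-a$, so $B_{a'}\chi(x)\ge(2p+2)^{-p}$.

Let $u_*$ be the minimum of $u$ over the closed ball of center $x$ and radius $a'$. By Lemma 2.1(ii), the mean of $u^q$ over $\Omega$ is at most $(2p+2)^p(2u_*)^q\le(4u_*)^q$. By Jensen's inequality, the mean of $1/u$ over $\Omega$ is at least $1/(4u_*)$. Therefore, at $x$,

$$B_a(\chi/u)\le\frac{B_a\chi}{u_*}\lesssim\frac{B_{a'}\chi}{\lambda u_*}\le\frac4\lambda B_{a'}(\chi/u).$$

This completes the proof. □
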